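\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[shortlabels]{enumitem}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title{\bf Networked Aggregative Games with\\ Near-Optimal Total Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many messages $n$ players must exchange to reach the Nash equilibrium of a strongly monotone networked aggregative game with condition number $\kappa$.
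Existing algorithms involve every player in every iteration, and their guarantees are of order $n\kappa\log(1/\eps)$ or larger.
We design an algorithm that polls one random player at a time and sends $\widetilde O(n+\kappa\sqrt{n\Delta})\log(1/\eps)$ messages, where $\Delta$ is the mean distance from a central player of the network.
It allows nonlinear pseudo-gradients and arbitrary closed convex action sets.
In a large enough population it needs only $O(\log(1/\eps))$ messages per player on average, with no dependence on $\kappa$.
We then prove a lower bound that matches in $n$, $\kappa$, $\Delta$ and $\eps$, up to logarithms of $n$ and $\kappa$.
It holds in high dimension for all randomized algorithms, with no restriction on local computation.
\end{abstract}

\section{INTRODUCTION}

In an aggregative game, the other players affect a player's cost only through the average of all actions \cite{jensen}.
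Cournot markets, congestion control and demand response have this form.
In a \textit{networked aggregative game} (NAG) nobody observes the average, and the players must reach the Nash equilibrium (NE) by sending messages over a graph.
Since the populations are large, the total amount of communication is a basic measure of an algorithm.

Koshal, Nedi\'c and Shanbhag \cite{koshal} let the players track the aggregate, so that a message has the size of one action.
Zhu, Zhang and You \cite{zhu} emphasized that this saves a factor $n$ in the data sent per iteration, and proved linear convergence for a relaxed projection method with fixed step-sizes.
Other linearly convergent schemes appear in \cite{bianchi,carnevale}.
Operator extrapolation is studied in \cite{wang}, and compressed messages in \cite{huo}.
In the linearly convergent schemes every player communicates in every iteration.
The benchmark for this kind of method is the extragradient method \cite{korpelevich} with exact averaging over a spanning tree, which sends $O(n\kappa\log(1/\eps))$ messages.
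We know of no better dimension-free guarantee for strongly monotone NAGs.
It is natural to ask whether the aggregative structure can reduce the \emph{number} of messages as well as their size.

For finite-sum variational inequalities, sampling reduces $n\kappa$ to $n+\sqrt n\,\kappa$ operator evaluations \cite{bach,alacaoglu}, and related savings in communication are known \cite{beznosikov}.
Player sampling in general games is considered in \cite{jelassi}.
However, these results do not answer the question.
In a finite sum, each component is evaluated at the whole decision variable, which in a NAG consists of all $n$ actions.
Sampling the aggregate instead puts the noise inside a nonlinear mapping, where it creates a bias that is amplified by $\kappa$.
As for lower bounds, the multi-round bounds in \cite{arjevani,luo} restrict the algorithm to linear spans, and the unrestricted bound in \cite{alistarh} does not grow with $\kappa$.

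In this work, we show that
\begin{equation}\label{eq:headline}
 O\Big(\big(n+\kappa\sqrt{n\Delta}\,\log n\,\log 2\kappa\big)\log\tfrac1\eps\Big)
\end{equation}
messages suffice (Proposition \ref{prop:upper}).
We also show that $\Omega(\kappa\sqrt n\log(1/\eps))$ messages are necessary on every graph, and $\Omega(\kappa\sqrt{n\Delta}\log(1/\eps))$ on some graphs of mean distance at most $\Delta$ (Proposition \ref{prop:lower}).
On networks of polylogarithmic diameter, the optimal cost per digit of accuracy is therefore $n+\sqrt n\,\kappa$, up to logarithms.
The algorithm has three parts: (a) an artificial congestion price, which gives a proximal iteration on the aggregate alone; (b) a polling routine that evaluates this iteration from $\widetilde O(\kappa)$ sampled players; and (c) a correction that removes the sampling bias.

There are two new ingredients.
Lemma \ref{lm:mismatch} shows that a change in the perceived aggregate costs a multiple of $L$ in the monotonicity inequality, where the usual estimate loses $L^2/\mu$.
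Lemma \ref{lm:embed} places many independent two-party contractions inside one aggregative game.
The remaining tools are borrowed.
The upper bound uses control variates \cite{svrg}, multilevel debiasing \cite{blanchet} as applied to proximal steps in \cite{asi}, and an outer proximal loop \cite{rockafellar,bach}.
The lower bound uses alternating chains \cite{arjevani}, pairing of components \cite{woodworth}, and pointer chasing \cite{nw,yehudayoff}.
Communication problems were encoded in Lipschitz fixed points in \cite{rw}.

Section \ref{sec:pre} describes the model.
Section \ref{sec:main} contains the algorithm, its analysis and the lower bound.
Section \ref{sec:compare} compares the guarantees, and Section \ref{sec:end} lists what remains open.

\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean norm.
For profiles $x=[x_1;\cdots;x_n]$ and $y$ in $\R^{np}$, let $\bar x=\frac1n\sum_i x_i$, $\langle x,y\rangle=\frac1n\sum_i x_i^\T y_i$ and $|x|^2=\langle x,x\rangle$.
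Thus $\|\bar x\|\le|x|$.
A vector of $\R^p$ that is added to a profile is added to every block.
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides logarithms of $n$ and $\kappa$.

\section{PRELIMINARIES}\label{sec:pre}

This section specifies the game and the way communication is counted, and then collects the assumptions and the known facts that we use.

\subsection{Networked Aggregative Games}

There are $n\ge2$ players.
Player $i$ chooses $x_i\in\cX_i\subseteq\R^p$ and pays $f_i(x_i,\bar x)$.
A profile $x^*\in\cX=\prod_i\cX_i$ is an NE if no player can lower its cost by changing only its own action.
We write $z^*$ for the aggregate of $x^*$.

The players are the vertices of a connected undirected graph $\cG$ with edge set $\cE$.
Let
\[
 \Delta=\min_{j}\frac1{n-1}\sum_{i}\operatorname{dist}_{\cG}(i,j).
\]
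This number lies between $1$ and the diameter.
We call a minimizing player the \emph{root}, and fix a shortest-path tree from it.
Each player knows the graph, the constants $\mu$ and $L$ below, and its own $f_i$, $\cX_i$ and initial action $x_i^0\in\cX_i$.
A \emph{message} is one transmission over one edge, and local computation is free.
In our algorithms a message consists of one vector of $\R^p$ and a routing header.

\begin{defin}
Let $0<\eps\le1/2$.
An algorithm has \emph{accuracy} $\eps$ if each player $i$ outputs an action $\hat x_i$ and $\E|\hat x-x^*|^2\le\eps^2|x^0-x^*|^2$.
Its \emph{cost} is the expected total number of messages.
\end{defin}

\subsection{Variational Inequality Approach}

\begin{assum}\label{as:game}
Each $\cX_i$ is nonempty, closed and convex.
Each $f_i$ is continuously differentiable on $\R^p\times\R^p$, and $x_i\mapsto f_i(x_i,y+x_i/n)$ is convex for every $y$.
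\end{assum}

Set $F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\frac1n\nabla_zf_i(x_i,z)$, let $F(x,z)$ be the stack of these vectors, and let $\phi(x)=F(x,\bar x)$ be the pseudo-gradient.
We say that $x\in\mathcal K$ solves $\mathrm{VI}(\mathcal K,G)$ if $(y-x)^\T G(x)\ge0$ for all $y\in\mathcal K$.
The NEs are the solutions of $\mathrm{VI}(\cX,\phi)$.
A continuous strongly monotone mapping on a nonempty closed convex set gives exactly one solution \cite[Thm.~2.3.3]{fp}.

\subsection{Assumptions and Known Lemmas}

\begin{assum}[Strong Monotonicity]\label{as:mono}
There is $\mu>0$ such that $\langle\phi(x)-\phi(x'),x-x'\rangle\ge\mu|x-x'|^2$ for all $x,x'\in\R^{np}$.
\end{assum}

\begin{assum}[Lipschitz Continuity]\label{as:lip}
Each $F_i$ is $L$-Lipschitz on $\R^p\times\R^p$, and $\kappa=L/\mu\ge1$.
\end{assum}

As in \cite{bianchi}, these conditions are imposed on the whole space.
The Nash-Cournot games of \cite{zhu} satisfy them, although \cite{zhu} assumes them only on the feasible sets.
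Proposition \ref{prop:local} gives a weaker result when monotonicity holds only on $\cX$.

\begin{lem}[Extragradient step \cite{korpelevich,fp}]\label{lm:eg}
Let Assumption \ref{as:lip} hold and let $\phi$ be $\mu$-strongly monotone on $\cX$.
For $x\in\cX$, put $y=\Pi_\cX[x-\phi(x)/(4L)]$ and $x^+=\Pi_\cX[x-\phi(y)/(4L)]$, where $\Pi_\cX$ is the projection.
Then $|x^+-x^*|\le(1-\frac1{8\kappa})|x-x^*|$.
\end{lem}

Indeed, $\phi$ is $\sqrt2L$-Lipschitz, so the standard extragradient estimate reads $|x^+-x^*|^2\le|x-x^*|^2-\frac78|y-x|^2-\frac1{2\kappa}|y-x^*|^2$.
The right side is at most $(1-\frac1{4\kappa})|x-x^*|^2$.

We also use the following weak form of the pointer chasing bound.
A round is a string sent by one party to the other.

\begin{lem}[Pointer chasing \cite{nw,yehudayoff}]\label{lm:pointer}
Fix $k$.
Alice and Bob hold independent uniformly random maps $\pi_A$ and $\pi_B$ from $\{1,\dots,N\}$ to itself.
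Let $\iota_0=1$, and let $\iota_{t+1}$ be $\pi_B(\iota_t)$ for even $t$ and $\pi_A(\iota_t)$ for odd $t$.
There is $c_k>0$ such that, for all large $N$, a public-coin protocol with at most $k-2$ rounds and at most $c_kN$ bits cannot let Alice find $\iota_k$ with probability at least $2/3$.
\end{lem}

\section{MAIN RESULTS}\label{sec:main}

We first describe an epoch that halves the mean squared error when $n\ge20\kappa$.
We then analyze it and remove the restriction on $n$.
The lower bound comes last.

\subsection{Algorithm Design}

Given an announced aggregate $w$ and a price $\pi$, the \emph{response} $b_i(w,\pi)$ of player $i$ is the solution of $\mathrm{VI}(\cX_i,F_i(\cdot,w)+\pi)$.
It is computed locally, and it is well defined by Lemma \ref{lm:mismatch}(a) below.
To \emph{poll} a player, the root sends it $(w,\pi)$ along the tree and receives one vector in return.
Polling a uniformly random player costs $O(\Delta)$ messages in expectation.

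Algorithm \ref{algo} uses the following parameters, whose constants have not been optimized:
\[
 \rho=5050L,\quad \eta=\frac\mu\rho,\quad
 J=\Big\lceil\log_2\frac8\eta\Big\rceil,\quad
 N_0=\Big\lceil\frac{2^{15}J}{\eta}\Big\rceil,\quad
 H=\Big\lceil\frac{16}\eta\Big\rceil,\quad
 \beta_t=\frac{2}{t+12/\eta}.
\]
All random draws are independent.

\begin{algorithm}[t]
\caption{One epoch for the NAG}\label{algo}
\begin{itemize}[leftmargin=*,label={}]
\item \textbf{Input}: player $i$ holds $a_i\in\cX_i$.
\item \textbf{Routine} $\mathrm{Poll}(z,w,N)$: set $u^0=w$. For $t=0,\dots,N-1$, draw a uniform player $i$ and set
\begin{equation}\label{eq:poll}
 u^{t+1}=u^t+\beta_t\big(b_i(w,\rho(u^t-z))-a_i+\bar a-u^t\big).
\end{equation}
Return $u^N$.
\item \textbf{Chain at $z$}: start from $w=z$ and repeat $w\leftarrow\mathrm{Poll}(z,w,N_0)$ a total of $J$ times to obtain $w^0$. For $1\le j\le J$, let $w^j=\mathrm{Poll}(z,w^{j-1},2^jN_0)$. Put $w^{-1}=w^0$.
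\item \textbf{Epoch}:
\begin{enumerate}[1)]
\item The root collects $\bar a$, sets $z^0=\bar a$, and draws $K$ uniformly from $\{0,\dots,H-1\}$.
\item For $k=0,\dots,K-1$, it draws $\ell$ with $\Pr(\ell=j)=2^{-j}$ for $1\le j\le J$ and $\Pr(\ell=0)=2^{-J}$, computes a new chain at $z^k$ up to level $\ell$, and sets
\begin{equation}\label{eq:debias}
 z^{k+1}=w^0+2^\ell(w^\ell-w^{\ell-1}).
\end{equation}
\item It computes a new chain at $z^K$ up to level $J$, and broadcasts $w^J$ and $z^K$. Player $i$ outputs $a_i^+=b_i(w^J,\rho(w^J-z^K))$.
\end{enumerate}
\end{itemize}
\end{algorithm}

To see the idea, charge every player the congestion price $\rho(\bar x-z)$.
Let $x^z$ be the solution of the variational inequality on $\cX$ for the mapping $x\mapsto\phi(x)+\rho(\bar x-z)$, and let $R(z)$ be its aggregate.
The iteration $z\leftarrow R(z)$ is a proximal method whose state is a single vector of $\R^p$.
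A player who has not been polled for a long time therefore has no history to catch up on.
The chain estimates $R(z)$ with increasing precision, and \eqref{eq:debias} attains the small bias of level $J$ at about the price of level $0$.
Note that the announced aggregate $w$ is frozen during \eqref{eq:poll}, and only the price moves.
This makes each update monotone, even though the responses need not be monotone in $w$.

\subsection{Convergence Analysis}

Assumptions \ref{as:game}--\ref{as:lip} are in force, and until the end of Proposition \ref{prop:epoch} we assume $n\ge20\kappa$.
The first lemma is the structural fact behind the algorithm.
Its arguments $w$ and $w'$ need not be the aggregates of $x$ and $x'$.

\begin{lem}\label{lm:mismatch}
For all $x,x'\in\R^{np}$ and $w,w'\in\R^p$, with $d=x'-x$ and $\delta=w'-w$,
\begin{enumerate}[(a)]
\item $d_i^\T(F_i(x_i',w)-F_i(x_i,w))\ge\frac\mu2\|d_i\|^2$ for every $i$;
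\item $\langle F(x',w')-F(x,w),d\rangle\ge\frac\mu8|d|^2-50L(\|\delta\|^2+\|\bar d\|^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Complete $x_i$ to a profile with aggregate $w$, and move only player $i$.
Assumption \ref{as:mono} gives $d_i^\T(F_i(x_i',w+d_i/n)-F_i(x_i,w))\ge\mu\|d_i\|^2$.
Since $L/n\le\mu/2$, part (a) follows.

For (b) we may assume that the $F_i$ are smooth.
Indeed, replace them by $\E F_i(x_i+t\xi_i,z+t\bar\xi)$, where $\xi$ is standard Gaussian in $\R^{np}$.
These mappings are smooth because $(\xi_i,\bar\xi)$ is nondegenerate.
They satisfy Assumptions \ref{as:mono} and \ref{as:lip}, since $\phi(x)$ becomes $\E\phi(x+t\xi)$, and they converge to $F_i$ as $t\to0$.

Fix any point $(x,w)$, and let $D_i$ and $C_i$ be the Jacobians of $F_i$ at $(x_i,w)$ in its first and second arguments.
Put
\[
 Q=\frac1n\sum_id_i^\T D_id_i,\qquad P=\frac1n\sum_id_i^\T C_i\delta.
\]
By integration along a segment, it is enough to bound $Q+P$ from below by the right side of (b).
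Part (a) shows that the symmetric part of $D_i$ is at least $\frac\mu2I$, so $Q\ge\frac\mu2|d|^2$.

Choose $j$ with $\|d_j\|\le|d|$.
Define a direction $e$ by $e_j=0$ and $e_i=d_i+v$ for $i\ne j$, where
\[
 v=\frac{n(4\delta-\bar d)+d_j}{n-1}.
\]
Then $\bar e=4\delta$.
Change $x_j$ so that the aggregate of the profile equals $w$, and test the Jacobian of $\phi$ at this profile on $e$.
Player $j$ contributes nothing, so
\[
 0\le\frac1n\sum_{i\ne j}e_i^\T(D_ie_i+4C_i\delta)
 \le 2Q+2L\|v\|^2+4P+4L\|\delta\|\Big(\|v\|+\frac{|d|}n\Big).
\]
Let $s^2=\|\delta\|^2+\|\bar d\|^2+|d|^2/n^2$.
From $\|v\|\le8\|\delta\|+2\|\bar d\|+2|d|/n$ we get $\|v\|^2\le72s^2$ and $\|v\|+|d|/n\le9s$.
Therefore $Q+P\ge Q/2-45Ls^2$.
Finally $45L/n^2\le\mu/8$, because $n\ge20\kappa$.
\end{proof}

In the next two lemmas, $a$ and $z$ are fixed.
We write $R=R(z)$ and $\sigma=|x^z-a|$.

\begin{lem}\label{lm:poll}
If $N\ge100/\eta$, then $w^+=\mathrm{Poll}(z,w,N)$ satisfies
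\[
 \E\|w^+-R\|^2\le\tfrac14\|w-R\|^2+32\sigma^2/N.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: The target of the routine.}
By Lemma \ref{lm:mismatch}(a), the mapping $x\mapsto F(x,w)+\rho(\bar x-z)$ is strongly monotone.
Let $y$ solve its variational inequality on $\cX$, so that $y_i=b_i(w,\rho(\bar y-z))$.
Adding the inequalities that define $y$ and $x^z$ gives
\[
 \langle F(y,w)-F(x^z,R),y-x^z\rangle+\rho\|\bar y-R\|^2\le0.
\]
By Lemma \ref{lm:mismatch}(b), $\frac\mu8|y-x^z|^2+5000L\|\bar y-R\|^2\le50L\|w-R\|^2$.
Hence
\begin{equation}\label{eq:target}
 \|\bar y-R\|\le\frac{\|w-R\|}{10},\qquad
 |y-a|^2\le2\sigma^2+800\kappa\|w-R\|^2\le2\sigma^2+\frac{\|w-R\|^2}{6\eta}.
\end{equation}

\textbf{Step 2: The stochastic iteration.}
Write \eqref{eq:poll} as $u^{t+1}=u^t-\beta_tg_i(u^t)$, where
\[
 g_i(u)=u-b_i(w,\rho(u-z))+a_i-\bar a.
\]
For a uniform $i$ we have $\E g_i(\bar y)=0$ and $\E\|g_i(\bar y)\|^2\le|y-a|^2$.
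Put $e=u-\bar y$ and $m_i=y_i-b_i(w,\rho(u-z))$, so that $g_i(u)-g_i(\bar y)=e+m_i$.
The inequalities that define the two responses, together with Lemma \ref{lm:mismatch}(a), give $e^\T m_i\ge\frac\eta2\|m_i\|^2$.
Thus $e^\T(e+m_i)\ge\|e\|^2$, and
\[
 \|e+m_i\|^2\le\Big(1+\frac2\eta\Big)\Big(\|e\|^2+\frac\eta2\|m_i\|^2\Big)\le\frac3\eta\,e^\T(e+m_i).
\]
Since $\beta_t\le\eta/6$, the errors $E_t=\E\|u^t-\bar y\|^2$ satisfy
\[
 E_{t+1}\le(1-\beta_t)E_t+2\beta_t^2|y-a|^2.
\]
With $\nu=t+12/\eta$, this implies $\nu(\nu-1)E_{t+1}\le(\nu-1)(\nu-2)E_t+8|y-a|^2$.
Summing over $t$, we obtain
\[
 E_N\le\Big(\frac{12}{\eta N}\Big)^2\|w-\bar y\|^2+\frac{8|y-a|^2}N.
\]

\textbf{Step 3: Combination.}
Use $\E\|w^+-R\|^2\le2E_N+2\|\bar y-R\|^2$ and \eqref{eq:target}.
The coefficient of $\sigma^2$ is $32/N$.
The coefficient of $\|w-R\|^2$ is at most $2(0.12)^2(1.1)^2+16/600+0.02<1/4$.
\end{proof}

\begin{lem}\label{lm:debias}
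Let $V=4^{-J}\|z-R\|^2+64\sigma^2/N_0$.
The chain at $z$ satisfies $\E\|w^j-R\|^2\le2^{-j}V$ for $0\le j\le J$.
The vector $z^+$ given by \eqref{eq:debias} satisfies
\[
 \|\E z^+-R\|^2\le2^{-J}V,\qquad \E\|z^+-R\|^2\le14JV,
\]
and it takes at most $3JN_0$ polls in expectation.
\end{lem}

\begin{proof}
Applying Lemma \ref{lm:poll} $J$ times proves the claim for $j=0$.
For $j\ge1$, induction gives the bound $\frac14 2^{1-j}V+2^{-j}\cdot32\sigma^2/N_0\le2^{-j}V$.

We may regard the whole chain as drawn independently of $\ell$.
The mean of \eqref{eq:debias} then telescopes to $\E w^J$, which bounds the bias.
Moreover, $\E\|w^j-w^{j-1}\|^2\le6\cdot2^{-j}V$, so
\[
 \E\|z^+-R\|^2\le2V+2\sum_{j=1}^J2^j\,\E\|w^j-w^{j-1}\|^2\le14JV.
\]
The expected number of polls is at most $JN_0+\sum_{j=1}^J2^{-j}2^{j+1}N_0=3JN_0$.
\end{proof}

\begin{prop}\label{prop:epoch}
If $n\ge20\kappa$, Algorithm \ref{algo} returns $a^+\in\cX$ with $\E|a^+-x^*|^2\le\frac12|a-x^*|^2$.
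Its cost is $O(n+\Delta\kappa^2\log^22\kappa)$.
\end{prop}

\begin{proof}
Let $A=|a-x^*|^2$.

\textbf{Step 1: One update of $z$.}
The inequalities that define $x^z$ and $x^*$ give $\mu|x^z-x^*|^2+\rho(R-z)^\T(R-z^*)\le0$.
Equivalently,
\begin{equation}\label{eq:fejer}
 \|R-z^*\|^2+\|R-z\|^2+2\eta|x^z-x^*|^2\le\|z-z^*\|^2.
\end{equation}
By Lemma \ref{lm:debias}, $\|R-z^*\|\le|x^z-x^*|$ and $2^{-J}\le\eta/8$,
\begin{align*}
 \E\|z^+-z^*\|^2&\le\|R-z^*\|^2+2\|R-z^*\|\sqrt{2^{-J}V}+14JV\\
 &\le\|R-z^*\|^2+\tfrac\eta2|x^z-x^*|^2+15JV.
\end{align*}
Our parameters ensure that $15JV\le\|z-R\|^2+\eta\sigma^2/32$.
Also $\sigma^2\le2|x^z-x^*|^2+2A$.
Together with \eqref{eq:fejer}, these bounds yield
\begin{equation}\label{eq:descent}
 \E\|z^+-z^*\|^2\le\|z-z^*\|^2-\eta|x^z-x^*|^2+\eta A/16.
\end{equation}

\textbf{Step 2: The selected iterate.}
For the analysis, continue the iteration for $H$ steps, independently of $K$.
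Sum \eqref{eq:descent} and use $\|z^0-z^*\|^2\le A$.
For $z=z^K$ this gives
\[
 \E|x^z-x^*|^2\le\Big(\frac1{\eta H}+\frac1{16}\Big)A\le\frac A8,\qquad \E\|z-z^*\|^2\le2A.
\]
In particular $\E\sigma^2\le3A$, and $\E\|z-R\|^2\le2A$ by \eqref{eq:fejer}.

\textbf{Step 3: The final responses.}
We have $x_i^z=b_i(R,\rho(R-z))$.
By Lemma \ref{lm:mismatch}(a),
\[
 \|a_i^+-x_i^z\|\le\frac{2(L+\rho)}\mu\|w^J-R\|\le\frac4\eta\|w^J-R\|.
\]
Lemma \ref{lm:debias} now gives
\[
 \E|a^+-x^z|^2\le\frac2\eta\,\E V\le\frac\eta{32}\E\|z-R\|^2+\frac{\E\sigma^2}{256}\le\frac A8.
\]
Therefore $\E|a^+-x^*|^2\le2(A/8+A/8)=A/2$.

The expected number of polls is at most $3JN_0H+(J+2^{J+1})N_0=O(\kappa^2\log^22\kappa)$.
The number of polls is independent of which players are drawn, so each contributes $O(\Delta)$ to the cost.
Collecting $\bar a$ and the final broadcast take $O(n)$ messages.
\end{proof}

We can now prove the upper bound for all $n$ and $\kappa$.

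\begin{prop}\label{prop:upper}
Under Assumptions \ref{as:game}--\ref{as:lip}, on every connected graph and in every dimension, accuracy $\eps$ can be attained at cost \eqref{eq:headline}.
If $\kappa\le\sqrt{n/\Delta}/\log n$, the cost is $O(n\log(1/\eps))$.
\end{prop}

\begin{proof}
Let $\kappa_0=\sqrt{n/\Delta}/\log n$.
If $\kappa_0<1$, then $n<\sqrt{n\Delta}\log n$.
If $n<40\kappa_0$, then $n$ is bounded by an absolute constant.
In both cases the claims follow from Lemma \ref{lm:eg} with exact averaging over the tree, which costs $O(n\kappa\log(1/\eps))$.

Otherwise put $\tau=\max\{\mu,L/\kappa_0\}\le L$.
Given the current profile $x^k$, add $\frac\tau2\|x_i-x_i^k\|^2$ to the cost of player $i$.
The new game satisfies our assumptions with constants $\tau$ and $2L$, whose ratio is at most $2\kappa_0\le n/20$.
By Proposition \ref{prop:epoch}, an epoch for this game costs $O(n)$.
Its equilibrium $y$ satisfies $\mu|y-x^*|^2+\tau\langle y-x^k,y-x^*\rangle\le0$, and hence
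\[
 |y-x^*|\le\frac\tau{\tau+\mu}|x^k-x^*|\le\Big(1-\frac\mu{2\tau}\Big)|x^k-x^*|,
 \qquad |y-x^k|\le|x^k-x^*|.
\]
Starting from $x^k$, run $\lceil2\log_2(4\tau/\mu)\rceil$ epochs and call the result $x^{k+1}$.
Conditionally on $x^k$, its root mean square distance from $y$ is at most $\frac\mu{4\tau}|x^k-x^*|$.
By Minkowski's inequality,
\[
 \big(\E|x^{k+1}-x^*|^2\big)^{1/2}\le\Big(1-\frac\mu{4\tau}\Big)\big(\E|x^k-x^*|^2\big)^{1/2}.
\]
The total cost is therefore $O\big(n\frac\tau\mu\log\frac{4\tau}\mu\log\frac1\eps\big)$.
Substituting $\tau/\mu=\max\{1,\kappa/\kappa_0\}$ proves both claims.
\end{proof}

The dependence on $\kappa$ also disappears when monotonicity holds only on the feasible set, provided that the population is larger.

\begin{prop}\label{prop:local}
Let Assumptions \ref{as:game} and \ref{as:lip} hold, let $\cX$ be compact, and let $\phi$ be $\mu$-strongly monotone on $\cX$.
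If $n\ge C\Delta\kappa^6\log^22\kappa$, then accuracy $\eps$ can be attained at cost $O(n\log(1/\eps))$.
\end{prop}

\begin{proof}
It suffices to halve the root mean square error of a profile $a$ at cost $O(n)$.
Run the iteration of Lemma \ref{lm:eg} from $a$, replacing the aggregate of each profile $x$ by $\bar a$ plus the mean of $x_i-a_i$ over $M$ freshly drawn players.
The profiles are never stored.
A drawn player receives all earlier estimates and recomputes its own block from them.
Each estimate has conditional mean squared error at most $|x-a|^2/M$.
Since projections are nonexpansive, the root mean square errors $e_k$ of the iterates satisfy
\[
 e_{k+1}\le\Big(1-\frac1{8\kappa}\Big)e_k+\frac{C(e_k+e_0)}{\sqrt M}.
\]
Take $M$ to be a large multiple of $\kappa^4$.
After $T=O(\kappa\log2\kappa)$ steps, one more estimate gives $w$ with $(\E\|w-z^*\|^2)^{1/2}\le e_0/(4\kappa)$.
The root broadcasts $w$, and player $i$ takes any solution $a_i^+$ of $\mathrm{VI}(\cX_i,F_i(\cdot,w))$, which exists by compactness.
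Compare $x^*$ with the feasible profile in which only $x_i^*$ is replaced by $a_i^+$.
Strong monotonicity gives $(\mu-L/n)\|a_i^+-x_i^*\|\le L\|w-z^*\|$, so the error is halved.
The cost is $O(n+\Delta MT^2)=O(n)$.
\end{proof}

\subsection{Lower Bound}

A real number can encode an unlimited amount of data, so a lower bound for arbitrary algorithms must limit the precision.
We call an algorithm \emph{$B$-bounded} if it runs for at most $2^B$ synchronous time slots and each message has at most $B$ bits.
Nothing else is restricted.
The algorithm may use shared randomness, choose adaptively who speaks, and convey information by silence.
We take $x^0=0$ and tell the players the value of $|x^*|$.

\begin{rem}
The algorithm of Proposition \ref{prop:upper} fits this model after rounding.
It performs a bounded number of linear operations and local Lipschitz operations, with bounds that depend only on $n$, $\kappa$ and $\eps$.
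Comparison with the run started at $x^*$ shows that all its vectors, with prices divided by $\rho$, have norm at most $C(n,\kappa,\eps)|x^*|$.
Thus $\log_2p+C'(n,\kappa,\eps)$ bits per coordinate change the output by at most $\eps|x^*|$.
\end{rem}

Let $n\ge5$, and let $g\le n/5$ be a positive integer.
The \emph{$g$-spider} is the tree in which $2m$ paths of $2g$ vertices each are attached to a center, where $m=\lfloor(n-1)/(4g)\rfloor$.
Any remaining vertices are attached directly to the center.
This tree has $\Delta\le2g$.

\begin{prop}\label{prop:lower}
Let $\kappa\ge5$, $\omega=\log(1+\sqrt{n/g}/\kappa)$ and $\log(1/\eps)\ge C(1+\omega)$.
Let $\cG$ be any connected graph if $g=1$, and the $g$-spider otherwise.
Fix an exponent $b$.
For all sufficiently large $p$, every $p^b$-bounded algorithm that has accuracy $\eps$ on all games satisfying Assumptions \ref{as:game}--\ref{as:lip} has, on some such game, cost at least
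\[
 \frac{c\,n}{\omega}\log\frac1\eps\ \ge\ c\,\max\Big\{\kappa\sqrt{ng},\ \frac n{\log n}\Big\}\log\frac1\eps.
\]
\end{prop}

The proof rests on an embedding in which the population amplifies the action of a small group until a partner group can feel it.
Take disjoint groups $S_1,\dots,S_{2m}$ of $g$ players each and arrange them in pairs.
Write $s'$ for the partner of $s$.
After scaling the costs we may take $L=5$ and $\mu=5/\kappa\le1$.
Put
\[
 \alpha=\sqrt{g/n},\qquad \mu'=\frac{n\mu}{n-2g}\le2\mu,\qquad
 \lambda=\frac{\alpha+\mu'}{\alpha^2},\qquad
 \Lambda=1+(\alpha+\mu)\lambda\le2\Big(1+\frac{2\mu}\alpha\Big)^2.
\]

\begin{lem}\label{lm:embed}
Let $h_s:\R^q\to\R^q$ be smooth and $(2/\Lambda)$-Lipschitz, and suppose that $y_s=h_s(y_{s'})$ for all $s$.
In every dimension $p\ge4mq$ there is a game satisfying Assumptions \ref{as:game}--\ref{as:lip} with the following properties.
\begin{enumerate}[(a)]
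\item Only the data of the players in $S_s$ depend on $h_s$.
\item A fixed block of the NE action of every player in $S_s$ equals $\lambda y_s$.
\item $\|x^*\|^2\le3g\lambda^2\sum_s\|y_s\|^2$, and $\|x^*\|$ is determined by $\sum_s\|y_s\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $p=4mq$, since extra coordinates can be given the cost $\frac\mu2\|\cdot\|^2$.
Write $x_j=(u_{js},v_{js})_{s=1}^{2m}$ with blocks in $\R^q$.
Denote the corresponding blocks of $z$ by $\bar u_s,\bar v_s$, and those of $z-x_j/n$ by $\bar u_s^{-j},\bar v_s^{-j}$.
Define the blocks of $F_j$ by
\begin{align*}
 F_j^{u,s}&=(\mu+\alpha)u_{js}+\bar v_s^{-j}-\mathbf 1[j\in S_s]\,\Lambda h_s(\bar v_{s'}^{-j}),\\
 F_j^{v,s}&=\mu v_{js}-\bar u_s^{-j}+\alpha\bar v_s-\mathbf 1[j\in S_{s'}]\,\frac\alpha g(\bar v_s+\bar v_s^{-j}).
\end{align*}
This has the form $Q_jx_j+G_j(z-x_j/n)$, where $Q_j$ is diagonal and positive.
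It is therefore generated by the cost $f_j=\frac12x_j^\T Q_jx_j+x_j^\T G_j(z-x_j/n)$, which satisfies Assumption \ref{as:game}.
Since $\alpha\le1/2$, the mapping $F_j$ is $3$-Lipschitz in $x_j$ and $4$-Lipschitz in $z$.
Hence it is $5$-Lipschitz jointly.

To check strong monotonicity, let tildes denote differences between two profiles in $\R^{np}$.
We have
\[
 \sum_j\big(\tilde u_{js}^\T\tilde{\bar v}_s^{-j}-\tilde v_{js}^\T\tilde{\bar u}_s^{-j}\big)=0,
 \qquad
 \tilde v_{js}^\T(\tilde{\bar v}_s+\tilde{\bar v}_s^{-j})=n\big(\|\tilde{\bar v}_s\|^2-\|\tilde{\bar v}_s^{-j}\|^2\big).
\]
As $n\alpha/g=1/\alpha$, the last two terms of $F_j^{v,s}$ contribute exactly $\frac1\alpha\sum_{j\in S_{s'}}\|\tilde{\bar v}_s^{-j}\|^2$.
Each $\Lambda h_s$ is $2$-Lipschitz, so
\[
 \sum_j\tilde x_j^\T\tilde F_j\ge\mu\|\tilde x\|^2+
 \sum_s\sum_{j\in S_s}\Big(\alpha\|\tilde u_{js}\|^2+\frac1\alpha\|\tilde{\bar v}_{s'}^{-j}\|^2-2\|\tilde u_{js}\|\,\|\tilde{\bar v}_{s'}^{-j}\|\Big)\ge\mu\|\tilde x\|^2.
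\]

Let $\cX_j$ be the subspace on which $u_{js}=0$ whenever $j\notin S_s$, and $v_{js}=0$ whenever $j\in S_s\cup S_{s'}$.
Give the free blocks the values $u_{js}=\lambda y_s$ and $v_{js}=ny_s/(n-2g)$.
Then $\bar v_s=y_s$ and $\bar u_s=(\alpha+\mu')y_s$.
On the free blocks,
\[
 F_j^{u,s}=\Lambda(y_s-h_s(y_{s'}))=0,\qquad
 F_j^{v,s}=\mu'y_s-(\alpha+\mu')y_s+\alpha y_s=0.
\]
So this profile is the NE.
Its squared norm is $(g\lambda^2+\frac{n^2}{n-2g})\sum_s\|y_s\|^2$, and $\frac{n^2}{n-2g}\le2n\le2g\lambda^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\textbf{Step 1: Groups and cuts.}
If $g=1$, form $m=\lfloor n/2\rfloor$ pairs of players, and assign to each pair the cut that isolates its first member.
On the spider, let $S_s$ be the outer $g$ vertices of path $s$.
Assign to each pair the $g$ single-edge cuts nearest the center on its first path.
In both cases $mg\ge n/10$, each pair has $g$ cuts that separate its two groups, and each edge lies in at most two cuts.

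\textbf{Step 2: A pointer chain for each pair.}
Let $\theta=(1+2\mu/\alpha)^{-3}<2/\Lambda$, and let $k$ be the largest even integer with $\theta^k\ge17\eps$.
We have $\log(1/\theta)\le30\omega$.
For a large enough $C$, the hypothesis on $\eps$ gives
\begin{equation}\label{eq:k}
 k-4\ge\frac{\log(1/\eps)}{60\omega}.
\end{equation}
Choose $\gamma\in(0,1/2]$ with $\theta\sqrt{(1+\gamma)/(1-\gamma)}<2/\Lambda$.
For large $d$, a random choice gives $N\ge e^{c\gamma^2d}$ unit vectors $e_1,\dots,e_N\in\R^d$ whose pairwise inner products are at most $\gamma$ in absolute value.

Give each pair independent random maps $\pi_A,\pi_B$ as in Lemma \ref{lm:pointer}.
Let $\pi_t$ be $\pi_B$ for even $t<k$, $\pi_A$ for odd $t<k$, and the identity for $k\le t<2k$.
The assignment
\[
 \psi_t(\theta^te_\iota)=\theta^{t+1}e_{\pi_t(\iota)},\qquad \iota=1,\dots,N,
\]
has Lipschitz constant strictly below $2/\Lambda$.
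This remains true if we make it constant on sufficiently small balls around these $N$ points.
By Kirszbraun's theorem \cite{kirszbraun}, it then extends to $\R^d$ with the same Lipschitz constant.
Convolution with a narrow kernel makes the extension smooth and preserves its values at the $N$ points.

Take $q=(k+1)d$ with $d=\lfloor p/(4m(k+1))\rfloor$.
In a pair $(s,s')$, the first group owns the even layers and the second group owns the odd layers, padded by one zero block:
\begin{align*}
 h_s(\xi_1,\xi_3,\dots,\xi_{2k+1})&=(e_1,\psi_1(\xi_1),\dots,\psi_{2k-1}(\xi_{2k-1})),\\
 h_{s'}(\xi_0,\xi_2,\dots,\xi_{2k})&=(\psi_0(\xi_0),\dots,\psi_{2k-2}(\xi_{2k-2}),0).
\end{align*}
Thus $h_s$ depends only on $\pi_A$, and $h_{s'}$ only on $\pi_B$.
For $0\le t\le2k$, layer $t$ of the fixed point is $\theta^te_{\iota_{\min(t,k)}}$.
Apply Lemma \ref{lm:embed} to these maps, and set
\[
 Y=\sum_{t=0}^{2k}\theta^{2t}=\|y_s\|^2+\|y_{s'}\|^2,\qquad
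 W=\sum_{k\le t\le2k,\ t\text{ even}}\theta^{2t}\ \ge\ \frac{\theta^{2k}Y}4.
\]
The value of $|x^*|$ does not depend on the maps.
Two different values of $\iota_k$ give tails of $y_s$ at squared distance at least $W$.
Consequently, an estimate of $y_s$ with squared error below $W/4$ determines $\iota_k$.

\textbf{Step 3: A lightly used cut.}
Suppose that the cost is at most $M$ on every game.
Choose a pair $(s,s')$ and one of its cuts uniformly at random.
The expected number of messages that cross this cut is at most $2M/(mg)\le20M/n$.
Let $\hat y_s$ be the average of the output blocks $\hat u_{js}/\lambda$ over $j\in S_s$.
By Lemma \ref{lm:embed} and convexity, $\E\|\hat y_s-y_s\|^2\le3\eps^2Y$.
Apply Markov's inequality twice.
With probability at least $2/3$, at most $120M/n$ messages cross the cut and
\[
 \|\hat y_s-y_s\|^2\le18\eps^2Y\le\frac{72}{289}W<\frac W4.
\]

\textbf{Step 4: Simulation.}
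Alice and Bob place their maps at the chosen pair.
They draw the pair, the cut and all other maps with public coins.
Alice simulates the side of the cut that contains $S_s$, and Bob simulates the other side.
Repeatedly, each party announces the next slot in which its side would send across the cut if it heard nothing.
They then exchange the crossing messages of the earlier of these two slots.
They give up if the number of crossing messages would exceed $120M/n$.

This protocol has at most $480M/n+2$ rounds, and Alice finds $\iota_k$ with probability at least $2/3$.
If $480M/n\le k-4$, it has at most $k-2$ rounds and uses $O(k(p^b+\log n))$ bits.
For fixed $n$, $\kappa$, $g$ and $\eps$, the number $N$ grows exponentially in $p$.
This contradicts Lemma \ref{lm:pointer} when $p$ is large.
Hence $M>n(k-4)/480$, and \eqref{eq:k} gives the first bound.
The second follows from $\omega\le\min\{\sqrt{n/g}/\kappa,\log n\}$.
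\end{proof}

\begin{rem}
Intersecting each $\cX_j$ with a large fixed ball does not change the equilibria above.
The lower bound therefore also holds for compact action sets, and in particular under the assumptions on the game made in \cite{zhu}.
\end{rem}

\section{COMPARISON OF THE BOUNDS}\label{sec:compare}

Table \ref{tb:compare} lists the number of messages per factor $\log(1/\eps)$.
The first row reflects the analysis in \cite{zhu}, whose step-size is $O(\mu/L^2)$ and whose iterations use every edge.

\begin{table}[ht]
\centering
\caption{Total Messages per Factor $\log(1/\eps)$.}\label{tb:compare}
\begin{tabular}{|l|c|}
\hline
Guarantee for aggregate tracking \cite{zhu} & at best $O(|\cE|\kappa^2)$\\
Extragradient over a spanning tree & $O(n\kappa)$\\
Proposition \ref{prop:upper} & $\widetilde O(n+\kappa\sqrt{n\Delta})$\\
\hline
Proposition \ref{prop:lower}, every graph & $\Omega(n/\log n+\kappa\sqrt n)$\\
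Proposition \ref{prop:lower}, spiders & $\Omega(n/\log n+\kappa\sqrt{n\Delta})$\\
\hline
\end{tabular}
\end{table}

Up to logarithms, the saving over the extragradient method is a factor $\min\{\kappa,\sqrt{n/\Delta}\}$.
On complete graphs, hypercubes and expanders we have $\Delta=O(\log n)$, so the upper and lower bounds agree up to logarithms on each such graph.
There the behavior changes at about $n=\kappa^2$.
Below this size, the average number of messages per player must grow like $\kappa/\sqrt n$.
Above it, the condition number no longer matters.

These are asymptotic statements about the number of messages.
The constants in Algorithm \ref{algo} are large, and we make no claim about its numerical performance.
Its polls are sequential and pass through the root, so it can take more time than a method in which all players act in parallel.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:end}

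We have determined the worst-case total communication of high-dimensional, globally strongly monotone NAGs.
Up to logarithms of $n$ and $\kappa$, it is $(n+\kappa\sqrt{n\Delta})\log(1/\eps)$ messages.
The aggregative structure thus reduces the number of messages as well as their size, and in a large enough population each player needs on average a bounded number of messages per digit of accuracy.

Three questions remain.
We do not know the optimal cost when monotonicity holds only on the feasible set, where Propositions \ref{prop:local} and \ref{prop:lower} leave a polynomial gap.
The optimal cost on an individual graph with large $\Delta$, such as a grid, is also open.
Finally, it is not known whether the smallest number of messages and the smallest number of rounds can be attained together.

\end{document}
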